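# High-Dimensional Log-Concave Distribution Learning via Polynomial Transport: The Minimax Wasserstein Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one factor of $\log d$, the minimax Wasserstein risk of learning an arbitrary log-concave distribution on $\mathbb R^d$ from $n\le e^{cd}$ samples. Under the normalization $\mathbb E|X|^2\le d$, the risk lies between $c\sqrt d/\log n$ and $C\sqrt d\,\log(ed/\log n)/\log n$. In particular, $\exp\{\widetilde\Theta(\sqrt d)\}$ samples are necessary and sufficient for constant error. We assume no smoothness, strong convexity or conditioning of the covariance. The upper bound rests on a sharp, dimension-free, second-order Sobolev inequality for the optimal transport map from a Gaussian. It implies that every log-concave law is within relative distance $1/m$ of a degree-$m$ polynomial image of Gaussian noise. The lower bound already holds for uniform distributions on convex bodies and for strongly log-concave laws.

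*Keywords:* generative models, log-concave density estimation, minimax rate, Monge–Ampère equation, Wasserstein distance.

## 1 Introduction

Generative models are trained in thousands of dimensions, on far fewer examples than classical nonparametric theory asks for. Their accuracy is often measured in Wasserstein distance, which records how far generated points must move to become distributed like the data. This raises a basic statistical question: how many examples are needed when the target has neither a parametric form nor a low-dimensional support? We study it for log-concave distributions, the standard model class in high-dimensional sampling and shape-constrained estimation.

The classical literature treats the dimension as fixed. Cule, Samworth and Stewart (2010) developed the multivariate log-concave maximum likelihood estimator, and Diakonikolas, Kane and Stewart (2017) bounded the sample complexity in total variation. For $d\ge2$, the minimax squared Hellinger risk is $n^{-2/(d+1)}$ up to logarithms (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). Wasserstein rates are available for smooth densities (Niles-Weed and Berthet, 2022) and for univariate log-concave laws (Matsuda and Wong, 2026). The multivariate rates become informative only when $n$ is exponential in $d$. The empirical measure has the same limitation, since every measure with $n$ atoms is at $W_2$ distance at least $\sqrt d\,n^{-1/d}$ from the standard Gaussian. Goyal and Rademacher (2009) proved that learning convex bodies in total variation takes $2^{\Omega(\sqrt d)}$ samples. This does not give a Wasserstein lower bound, because laws that are far apart in total variation can be close in Wasserstein distance.

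Polynomial approximation has recently given results for smaller sample sizes. Bizeul and Klartag (2025) used it to learn Lipschitz functions under log-concave designs. The Gaussian approximation rate $m^{-1/2}$ at degree $m$ is now known for all strongly log-concave designs (arXiv:2612.44755). The work closest to ours is arXiv:2612.27425. For the class of targets studied there, its Theorem 54 constructs a sampler with constant $W_2$ error from $d^{O(d^{1/3})}$ samples, by fitting polynomial scores along the heat flow.

The full log-concave class presents two further difficulties. Its densities can have hard boundaries, so the score need not exist. Moreover, the usual tool, a Lipschitz generator, need not exist either, and is too weak when it does. Truncating a 1-Lipschitz generator at degree $m$ guarantees error only $\sqrt{d/m}$. Constant error would then take degree of order $d$, and hence exponentially many coefficients.

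This paper finds the rate for the full class, in three steps.

First, we bound the *second* derivatives of the optimal transport map from a Gaussian to any log-concave law. The bound depends only on the total variance of the target, and it is an equality for the cube. It gives polynomial generators with error $\sqrt d/m$, and this order cannot be improved.

Second, we construct an estimator with $W_2$ error $\varepsilon\sqrt d$ from $d^{O(1/\varepsilon)}$ samples. The accuracy may shrink with the dimension. Taking $\varepsilon=d^{-1/2}$ gives constant error from $\exp\{O(\sqrt d\log d)\}$ samples.

Third, we show that $e^{\Omega(1/\varepsilon)}$ samples are necessary, even for the weaker distance $W_1$. The exponent at constant error is therefore $d^{1/2}$. In particular, no guarantee with exponent $d^{1/3}$ can cover all strongly log-concave laws.

Section 2 introduces the transport map and states the regularity theorem. Section 3 describes the estimator, Section 4 gives the risk bounds, and Section 5 discusses what remains open. All proofs are in the supplementary material.

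## 2 Preliminaries

### 2.1 Notation

For a vector, matrix or tensor, $|\cdot|$ is the square root of the sum of the squared entries. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and for its density, and set $\|F\|^2=\int|F|^2\,d\gamma$. The law of $F(Z)$ for $Z\sim\gamma$ is $F_\#\gamma$. The Wasserstein distance $W_p(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^p)^{1/p}$ over couplings of $\mu$ and $\nu$, and we abbreviate
$$w(\mu,\nu)=W_2(\mu,\nu)/\sqrt d .$$
Total variation distance is denoted by $\mathrm{TV}$. The letters $c,C,c_1,C_0,\dots$ denote positive universal constants.

Every $F\in L^2(\gamma)$ has an orthogonal Hermite expansion $F=\sum_{k\ge0}F_k$, where $F_k$ is its component of degree $k$. The truncation $F_{\le m}=\sum_{k\le m}F_k$ is the least-squares polynomial approximation of degree at most $m$.

### 2.2 Gaussian Transport Map

We use two assumptions on the target $\mu$.

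**Assumption 1 (Log-concavity).** On the affine hull of its support, $\mu$ has a density $e^{-V}$, where $V$ is convex and may take the value $+\infty$. Point masses are allowed.

**Assumption 2 (Scale).** $\int|x|^2\,d\mu\le d$.

Let $\mathcal F_d$ be the class of laws satisfying both. It contains every isotropic log-concave law. By the moment comparison for norms of log-concave vectors (Borell, 1974), there is a universal $C_0\ge1$ such that
$$\int|x|^4\,d\mu\le C_0d^2\qquad\text{for all }\mu\in\mathcal F_d. \tag{1}$$

**Definition 1 (Gaussian transport map).** The Gaussian transport map of $\mu$ is the map $T=\nabla\Phi$, with $\Phi$ convex, such that $T_\#\gamma=\mu$. It exists and is unique $\gamma$-almost everywhere (Brenier, 1991).

**Theorem 1.** *Let Assumption 1 hold, and let $T$ be the Gaussian transport map of $\mu$. Then*
$$\sum_{k\ge2}(k-1)(3k-1)\,\|T_k\|^2\le\operatorname{tr}\operatorname{Cov}(\mu). \tag{2}$$
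*Consequently, for every integer $m\ge1$,*
$$W_2^2\big(\mu,(T_{\le m})_\#\gamma\big)\le\|T-T_{\le m}\|^2\le\frac{\operatorname{tr}\operatorname{Cov}(\mu)}{m(3m+2)}. \tag{3}$$
*Equality holds in (2) for the uniform distribution on $[0,1]^d$.*

The proof is in Section A. Its main step is the inequality $3\|\nabla^2T\|^2\le\|\nabla T\|^2$, which bounds a higher derivative by a lower one.

**Remark 1.** Differentiating the Monge–Ampère equation twice is a classical device, used in this setting by Caffarelli (2000). Kolesnikov (2013) integrated the trace of the resulting identity and obtained weighted bounds on third derivatives of $\Phi$. For strongly log-concave targets, those bounds and Caffarelli's contraction theorem already control $\|\nabla^2T\|$ in terms of the convexity constant. We test the identity against $(\nabla^2\Phi)^2$ and use the symmetry of $\nabla^3\Phi$ to remove the weights, so no convexity constant is needed. A related use of this symmetry appears in the moment-map proof of the thin-shell inequality by Chen and Klartag (2026).

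## 3 Estimation Procedure

Theorem 1 reduces $\mathcal F_d$ to a finite-dimensional family of generators.

**Definition 2 (Polynomial generators).** Let $\mathcal P_m$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $m$, with the norm $\|\cdot\|$. Its dimension is $D_m=d\binom{d+m}{m}$.

**Proposition 1.** *For every $m\ge1$ there are $\nu_1,\dots,\nu_N\in\mathcal F_d$ with $\log N\le D_m\log(7m)$ such that $\min_i w(\mu,\nu_i)\le2/m$ for every $\mu\in\mathcal F_d$.*

We choose among these candidates by pairwise tests, following Le Cam (1973) and Birgé (1983). A candidate can be close to the target in $W_2$ and yet singular with respect to it. Each test must therefore separate two whole Wasserstein balls.

**Proposition 2.** *Let $\delta>0$ and $g=\delta^4/(64C_0)$. Suppose that $\nu,\nu'\in\mathcal F_d$ and $w(\nu,\nu')>3\delta$. There are a continuous function $\phi:\mathbb R^d\to[0,1]$ and a number $t$ such that, for all $\mu\in\mathcal F_d$,*
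$$w(\mu,\nu)\le\delta\ \Longrightarrow\ \int\phi\,d\mu\ge t+g,\qquad\quad w(\mu,\nu')\le\delta\ \Longrightarrow\ \int\phi\,d\mu\le t-g .$$

Both propositions are proved in Section B.

**Algorithm 1 (Learning a log-concave distribution).**

*Input:* independent samples $X_1,\dots,X_n$ from $\mu$, and a degree $m$.

1. Set $\delta=2/m$, and take $\nu_1,\dots,\nu_N$ from Proposition 1.
2. For each $i<j$ with $w(\nu_i,\nu_j)>3\delta$, take $(\phi_{ij},t_{ij})$ from Proposition 2 applied to $(\nu_i,\nu_j)$.
3. For each such pair, mark $j$ if $n^{-1}\sum_l\phi_{ij}(X_l)\ge t_{ij}$. Otherwise mark $i$.

*Output:* the first unmarked candidate $\hat\mu$, or $\nu_1$ if all are marked.

The candidates and tests do not depend on the data. The output is itself log-concave.

## 4 Theoretical Analysis

The error of Algorithm 1 has three sources:

- (Truncation) The transport map is replaced by a polynomial. Theorem 1 controls this error.
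- (Discretization) The polynomial is replaced by a point of a finite net, as in Proposition 1.
- (Selection) The candidate is chosen from finitely many samples, using Proposition 2.

The next proposition, proved in Section C, combines them.

**Proposition 3.** *If $n\ge16C_0^2\,m^8D_m\log(7m)$, then Algorithm 1 satisfies*
$$\sup_{\mu\in\mathcal F_d}\mathbb E\,W_2(\hat\mu,\mu)\le\frac{10\sqrt d}{m}.$$

For the converse, fix $\alpha\in\{0,1\}$. Let $\mathcal K_d^\alpha$ consist of the laws with covariance at most $I$ and density proportional to $e^{-\alpha|x|^2/2}\mathbf 1_K(x)$, where $K$ is an origin-symmetric convex body. The members of $\mathcal K_d^0$ are uniform distributions, and those of $\mathcal K_d^1$ are 1-strongly log-concave. Both classes lie in $\mathcal F_d$.

**Proposition 4.** *Let $\alpha\in\{0,1\}$, and suppose that $b=\lceil8\log(8n)\rceil\le d$. Every estimator $\hat\mu$ based on $n$ samples satisfies*
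$$\sup_{\mu\in\mathcal K_d^\alpha}\mathbb E\,W_1(\hat\mu,\mu)\ge2^{-18}\,\frac{\sqrt d}{b}.$$

The same construction shows that the order $1/m$ in Theorem 1 is optimal among all polynomial generators on $\mathbb R^d$.

**Proposition 5.** *There is a universal integer $\kappa$ with the following property. For every $m\ge1$ and $d=\kappa m$, some $\mu\in\mathcal F_d$ satisfies $W_2(\mu,P_\#\gamma)\ge c\sqrt d/m$ for all $P\in\mathcal P_m$.*

Propositions 4 and 5 are proved in Section D. To state the main result, define
$$\mathcal R_p(n,d)=\inf_{\hat\mu}\sup_{\mu\in\mathcal F_d}\mathbb E\,W_p(\hat\mu,\mu),\qquad n_p(d,\varepsilon)=\min\{n\ge1:\mathcal R_p(n,d)\le\varepsilon\sqrt d\}.$$

**Theorem 2.** *Let $1\le p\le2$.*

*(i) If $2\le n\le e^{d/8}/8$, then*
$$c\,\frac{\sqrt d}{\log n}\ \le\ \mathcal R_p(n,d)\ \le\ C\,\frac{\sqrt d}{\log n}\,\log\Big(\frac{ed}{\log n}\Big).$$

*(ii) If $1/d\le\varepsilon\le c$, then*
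$$e^{c/\varepsilon}\ \le\ n_p(d,\varepsilon)\ \le\ (e\varepsilon d)^{C/\varepsilon}.$$

*Both statements remain true with $\mathcal K_d^0$ or $\mathcal K_d^1$ in place of $\mathcal F_d$.*

The proof is in Section E. For large $d$, taking $\varepsilon=d^{-1/2}$ shows that the sample size needed for expected error one lies between $e^{c\sqrt d}$ and $e^{C\sqrt d\log d}$. When $\log n$ is proportional to $d$, the bounds in (i) agree up to a constant. The risk is then of order $d^{-1/2}$, whereas the empirical measure of a Gaussian sample still has $W_2$ error of order $d^{1/2}$.

## 5 Discussion

Log-concavity alone forces two square-integrable derivatives on the Gaussian transport map, and this fact determines the exponent of the sample complexity. Two questions remain.

The first is the factor $\log(ed/\log n)$ between our bounds. It arises because the upper bound counts all polynomials of degree $m$, while the lower bound uses $e^{O(m)}$ facets in each block of coordinates. A similar gap occurs in the bounds of Klivans, O'Donnell and Servedio (2008) for learning convex sets under the Gaussian measure.

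The second is computation. Algorithm 1 searches a cover whose size is exponential in $D_m$, so Theorem 2 is a statement about samples only. We do not know whether running time $d^{O(1/\varepsilon)}$ is achievable.

---

# SUPPLEMENTARY MATERIAL

We use the following known results. An optimal map always means the gradient of a convex function that transports one given law to another.

**(F1) Regularity** (Caffarelli, 1992; Cordero-Erausquin and Figalli, 2019). The optimal map between two smooth, everywhere positive probability densities on $\mathbb R^d$ is a smooth diffeomorphism.

**(F2) Contraction** (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form). Let $e^{-U}$ and $e^{-V}$ be smooth positive probability densities with finite second moments. If $\nabla^2U\preceq\Lambda I$ and $\nabla^2V\succeq\lambda I$ with $\lambda>0$, then the optimal map from $e^{-U}$ to $e^{-V}$ is $\sqrt{\Lambda/\lambda}$-Lipschitz.

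**(F3) Stability** (Villani, 2009, Corollary 5.23). If $W_2(\mu_j,\mu)\to0$, then the Gaussian transport maps of $\mu_j$ converge to that of $\mu$ in $\gamma$-probability.

**(F4) Hermite calculus.** If $F$ is smooth and $F,\nabla F,\nabla^2F\in L^2(\gamma)$, then
$$\|\nabla F\|^2=\sum_kk\|F_k\|^2,\qquad\|\nabla^2F\|^2=\sum_kk(k-1)\|F_k\|^2 .$$

## A Proof of Theorem 1

Step 1 derives a matrix identity from the Monge–Ampère equation. Step 2 integrates it, and Step 3 translates the result into Hermite coefficients. In these three steps we assume that $\mu$ has density $e^{-V}$ with
$$V\in C^\infty(\mathbb R^d),\qquad\lambda I\preceq\nabla^2V\preceq\Lambda I\quad\text{for some }0<\lambda\le\Lambda. \tag{S.1}$$
Step 4 removes this assumption.

### A.1 Step 1

Write $T=\nabla\Phi$ and $H=\nabla^2\Phi$. By (F1), $\Phi$ is smooth. Applying (F2) to $T$ and to its inverse gives
$$\Lambda^{-1/2}I\preceq H\preceq\lambda^{-1/2}I. \tag{S.2}$$
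In Steps 1 and 2, subscripts on scalar functions denote partial derivatives, and $H^{ij}$ are the entries of $H^{-1}$. The change of variables formula is $\gamma=e^{-V(T)}\det H$, or
$$\log\det H=V(T)-\tfrac12|x|^2-\tfrac d2\log(2\pi). \tag{S.3}$$

Define
$$\mathcal Lu=\sum_{i,j}H^{ij}u_{ij}-\sum_jV_j(T)\,u_j .$$
We have $\gamma H^{-1}=e^{-V(T)}\operatorname{cof}H$, and the cofactor matrix of a Hessian is divergence-free. Hence
$$\sum_i\partial_i(\gamma H^{ij})=-\gamma\sum_{i,k}V_k(T)\,\Phi_{ki}H^{ij}=-\gamma\,V_j(T).$$
It follows that, for smooth $u$ and smooth compactly supported $v$,
$$\int v\,\mathcal Lu\,d\gamma=-\int\sum_{i,j}H^{ij}v_iu_j\,d\gamma. \tag{S.4}$$

Differentiating (S.3) in $x_k$ gives
$$\sum_{i,j}H^{ij}\Phi_{ijk}=\sum_jV_j(T)\,\Phi_{jk}-x_k .$$
Differentiate again in $x_l$, using $\partial_lH^{-1}=-H^{-1}(\partial_lH)H^{-1}$. With $\mathcal L$ acting entrywise, the result is
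$$\mathcal LH=Q+H\,\nabla^2V(T)\,H-I,\qquad Q_{kl}=\operatorname{tr}\big(H^{-1}\,\partial_kH\,H^{-1}\,\partial_lH\big). \tag{S.5}$$

### A.2 Step 2

For $R\ge1$, choose a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{|x|\le R\}$ and satisfies $|\nabla\chi|\le1/R$. Multiply (S.5) by $\chi^2H^2$, take the trace, and integrate. By (S.4),
$$\int\chi^2\operatorname{tr}(H^2\mathcal LH)\,d\gamma=-\int\chi^2A\,d\gamma-2\int\chi B\,d\gamma,$$
where
$$A=\sum_{i,j}H^{ij}\operatorname{tr}\big(\partial_i(H^2)\,\partial_jH\big),\qquad B=\sum_{i,j}H^{ij}\chi_i\operatorname{tr}\big(H^2\,\partial_jH\big).$$
The term involving $V$ is $\operatorname{tr}(H^2\,\nabla^2V(T)\,H^2)$, which is nonnegative by convexity. Dropping it gives
$$\int\chi^2\big\{A+\operatorname{tr}(H^2Q)\big\}\,d\gamma\le\|H\|^2+2\int\chi|B|\,d\gamma. \tag{S.6}$$

We bound the left side pointwise. The quantities $A$, $\operatorname{tr}(H^2Q)$ and $|\nabla^3\Phi|$ are invariant under a fixed orthogonal change of coordinates. At a given point we may therefore assume that $H=\operatorname{diag}(h_1,\dots,h_d)$, with all $h_i>0$. Then
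$$A=2\sum_{i,j,k}\frac{h_i}{h_k}\,\Phi_{ijk}^2,\qquad\operatorname{tr}(H^2Q)=\sum_{i,j,k}\frac{h_k^2}{h_ih_j}\,\Phi_{ijk}^2 .$$
The tensor $\Phi_{ijk}$ is symmetric, so we may average each coefficient over permutations of the indices. The arithmetic–geometric mean inequality then gives
$$A=\sum_{i,j,k}\Big(\frac{h_i}{h_k}+\frac{h_k}{h_i}\Big)\Phi_{ijk}^2\ \ge\ 2|\nabla^3\Phi|^2,$$
$$\operatorname{tr}(H^2Q)=\sum_{i,j,k}\frac{h_i^3+h_j^3+h_k^3}{3h_ih_jh_k}\,\Phi_{ijk}^2\ \ge\ |\nabla^3\Phi|^2 .$$

By (S.2), $2|B|\le M|\nabla^3\Phi|/R$ for a constant $M$ that depends only on $d,\lambda,\Lambda$. Put $y_R=\|\chi\nabla^3\Phi\|$, which is finite because $\chi$ has compact support. From (S.6) and the Cauchy–Schwarz inequality,
$$3y_R^2\le\|H\|^2+My_R/R .$$
Thus $y_R$ stays bounded as $R\to\infty$, and $\limsup 3y_R^2\le\|H\|^2$. Fatou's lemma yields
$$3\|\nabla^2T\|^2\le\|\nabla T\|^2<\infty. \tag{S.7}$$

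### A.3 Step 3

Let $a_k=\|T_k\|^2$. Since $T_0$ is the mean of $\mu$, we have $\sum_{k\ge1}a_k=\operatorname{tr}\operatorname{Cov}(\mu)$. Also $(k-1)(3k-1)=3k(k-1)-k+1$. By (F4),
$$\sum_{k\ge1}(k-1)(3k-1)a_k=3\|\nabla^2T\|^2-\|\nabla T\|^2+\operatorname{tr}\operatorname{Cov}(\mu). \tag{S.8}$$
Together with (S.7), this proves (2) under (S.1).

### A.4 Step 4

Let $\mu$ be any log-concave law. For $s>0$, the convolution $\mu*\mathcal N(0,sI)$ has a smooth positive density $e^{-U}$ with $0\preceq\nabla^2U\preceq I/s$. The lower bound holds because convolution preserves log-concavity. The upper bound holds because $|y|^2/(2s)-U(y)$ is a log-Laplace transform, and hence convex.

Multiplying this density by $e^{-\lambda|y|^2/2}$ and normalizing gives a law that satisfies (S.1). As $\lambda\downarrow0$, it converges to the convolution weakly and in second moment, by dominated convergence. It therefore converges in $W_2$. The convolution is within $W_2$ distance $\sqrt{sd}$ of $\mu$. So there are laws $\mu_j$ satisfying (S.1) with $W_2(\mu_j,\mu)\to0$.

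Their transport maps are bounded in $L^2(\gamma)$, and they converge to $T$ in probability by (F3). Hence they converge weakly in $L^2(\gamma)$, and every Hermite coefficient converges. Each $a_k$ is a finite sum of squared coefficients, so it converges too. The covariances also converge. Fatou's lemma for series now gives (2) for $\mu$.

For $k\ge m+1$ we have $(k-1)(3k-1)\ge m(3m+2)$. This gives the second inequality in (3). The first follows from the coupling $(T(Z),T_{\le m}(Z))$.

Finally, the transport map of the uniform law on $[0,1]^d$ applies the normal distribution function to each coordinate. With $\varphi$ the one-dimensional normal density,
$$\|\nabla T\|^2=d\int\varphi(t)^3\,dt,\qquad\|\nabla^2T\|^2=d\int t^2\varphi(t)^3\,dt=\tfrac13\|\nabla T\|^2 .$$
Identity (S.8) uses only (F4), so it applies here and gives equality in (2). $\square$

## B Proofs of Propositions 1 and 2

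### B.1 Proof of Proposition 1

By the usual volume bound, the ball of radius $\sqrt d$ in $\mathcal P_m$ has a $\sqrt d/(3m)$-net with at most $(1+6m)^{D_m}\le(7m)^{D_m}$ points.

Let $\mu\in\mathcal F_d$ have transport map $T$. Then $\|T_{\le m}\|\le\|T\|\le\sqrt d$. By (3), some net point $P$ satisfies
$$w(\mu,P_\#\gamma)\le\frac1{\sqrt3\,m}+\frac1{3m}<\frac1m .$$
For each net point $P$, choose one member of $\mathcal F_d$ within $w$-distance $1/m$ of $P_\#\gamma$, if such a member exists. By the triangle inequality, the chosen laws form a $2/m$-cover of $\mathcal F_d$. $\square$

### B.2 Proof of Proposition 2

Let $\mathcal M$ be the set of all probability measures on $\mathbb R^d$ with fourth moment at most $C_0d^2$. By (1), $\mathcal F_d\subset\mathcal M$.

For $\rho,\rho'\in\mathcal M$, take a coupling $(X,Y)$ with $\mathbb P(X\ne Y)=\mathrm{TV}(\rho,\rho')$. The Cauchy–Schwarz and Minkowski inequalities give
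$$W_2^4(\rho,\rho')\le\mathbb E|X-Y|^4\;\mathbb P(X\ne Y)\le16C_0d^2\,\mathrm{TV}(\rho,\rho'). \tag{S.9}$$

Let $\mathcal B$ and $\mathcal B'$ be the closed $w$-balls of radius $\delta$ in $\mathcal M$, centered at $\nu$ and $\nu'$. They are convex, because $W_2^2$ is convex under mixtures. They are tight by the moment bound. They are weakly closed, because the fourth moment and $W_2$ are weakly lower semicontinuous. Hence they are weakly compact.

If $\rho\in\mathcal B$ and $\rho'\in\mathcal B'$, then $w(\rho,\rho')\ge\delta$, so (S.9) gives $\mathrm{TV}(\rho,\rho')\ge4g$. Let $\phi$ range over the convex set of continuous functions $\mathbb R^d\to[0,1]$, with the supremum norm. The function $\int\phi\,d(\rho-\rho')$ is affine and continuous in each of $\phi$ and $(\rho,\rho')$, and the latter ranges over a compact convex set. The minimax theorem of Sion (1958) therefore gives
$$\sup_\phi\ \inf_{\mathcal B\times\mathcal B'}\int\phi\,d(\rho-\rho')=\inf_{\mathcal B\times\mathcal B'}\mathrm{TV}(\rho,\rho')\ge4g .$$
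Choose $\phi$ for which the inner infimum is at least $2g$. Take $t$ to be the midpoint of $\inf_{\mathcal B}\int\phi\,d\rho$ and $\sup_{\mathcal B'}\int\phi\,d\rho'$. $\square$

## C Proof of Proposition 3

Here $\delta=2/m$, so $g=1/(4C_0m^4)$. Fix $\mu\in\mathcal F_d$ and an index $i$ with $w(\mu,\nu_i)\le\delta$.

By Proposition 2 and Hoeffding's inequality, each test involving $i$ marks $i$ with probability at most $e^{-2ng^2}$. The assumption on $n$ gives
$$2ng^2\ge2D_m\log(7m)\ge\log(Nm).$$
So $i$ is unmarked with probability at least $1-1/m$.

On this event, every $j$ with $w(\nu_i,\nu_j)>3\delta$ is marked by its test against $i$. The output is then within $3\delta$ of $\nu_i$, and hence within $4\delta$ of $\mu$. On the complementary event, Assumption 2 gives $w(\hat\mu,\mu)\le2$. Therefore
$$\mathbb E\,w(\hat\mu,\mu)\le4\delta+2/m=10/m.\qquad\square$$

## D Proofs of Propositions 4 and 5

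We delete caps from a ball in dimension $b$ and then take products. Random halfspace constructions go back to Nazarov (2003), and Eldan (2011) used random deletions from a convex body to prove a sample lower bound. Here we also need to track how *far* the deleted mass lies from the remaining body.

### D.1 A family in dimension $b$

Fix $b\ge17$ and $\alpha\in\{0,1\}$. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^b$, and put
$$\tau=\sigma(|\theta_1|>1/2),\qquad r=\sqrt{b/2},\qquad\Delta=\frac r{4b}=\frac1{\sqrt{32b}} .$$
The cap bound $\sigma(\theta_1>t)\le e^{-bt^2/2}$ (Ball, 1997, Lemma 2.2) gives $\tau\le2e^{-b/8}\le1/4$.

**Lemma 1.** *There are an integer $J\ge1/(32\tau)$, disjoint sets $E_1,\dots,E_J\subset\mathbb R^b$, and laws $\nu_\omega\in\mathcal K_b^\alpha$ with supports $K_\omega$, indexed by $\omega\in\{0,1\}^J$, such that:*

*(a) if $\omega_j=0$, then $\nu_\omega(E_j)\ge\tau/36$;*

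*(b) if $\omega_j=1$, then every point of $E_j$ is at distance at least $\Delta$ from $K_\omega$;*

*(c) if $\omega$ and $\omega'$ differ in one coordinate, then $\mathrm{TV}(\nu_\omega,\nu_{\omega'})\le2\tau$.*

*Proof.* Let $\pi$ be the law on $\{|x|\le r\}$ with density proportional to $e^{-\alpha|x|^2/2}$. Under $\pi$, the radius and direction are independent, and the direction has law $\sigma$. We begin with one estimate for each.

For the radius, put $\zeta=1/(4b)$. The substitution $x=(1-\zeta)y$ gives
$$\pi\big(|x|\le(1-\zeta)r\big)\le(1-\zeta)^be^{\zeta r^2}\le e^{-1/8}\le8/9. \tag{S.10}$$

For the direction, recall that $\theta_1$ has density proportional to $(1-t^2)^{(b-3)/2}$. The map $t'=1-(1-1/b)(1-t)$ sends $(\frac12,1)$ onto $(\frac12+\frac1{2b},1)$. It has derivative $1-1/b$ and satisfies $1-t'^2\ge(1-1/b)(1-t^2)$. Hence
$$\sigma\Big(|\theta_1|>\frac12+\frac1{2b}\Big)\ge(1-1/b)^{(b-1)/2}\,\tau\ge\frac\tau2. \tag{S.11}$$

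Draw $J_0=\lceil1/(16\tau)\rceil$ independent directions $u_j$ from $\sigma$, and set $S_j=\{\theta:|\langle u_j,\theta\rangle|>1/2\}$. For each $j$,
$$\mathbb E\,\sigma\Big(S_j\cap\bigcup_{l\ne j}S_l\Big)\le(J_0-1)\tau^2\le\tau/16 .$$
By Markov's inequality, this overlap exceeds $\tau/4$ with probability at most $1/4$. So in some realization at least half of the indices have overlap at most $\tau/4$. Keep only those, and number them $1,\dots,J$. Then $1/32\le J\tau\le1/16+\tau\le1/2$.

Let $E_j$ consist of the points $x$ with $(1-\zeta)r<|x|\le r$ whose direction $\theta$ satisfies
$$|\langle u_j,\theta\rangle|>\frac12+\frac1{2b}\qquad\text{and}\qquad\theta\notin S_l\ \text{ for all }l\ne j .$$
These sets are disjoint. By (S.10) and (S.11), $\pi(E_j)\ge\frac19(\frac\tau2-\frac\tau4)=\tau/36$.

Define
$$K_\omega=\{x:|x|\le r,\ \ |\langle u_j,x\rangle|\le r/2\text{ whenever }\omega_j=1\},\qquad\nu_\omega=\pi(\,\cdot\mid K_\omega).$$
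A point removed by constraint $j$ has its direction in $S_j$, so each constraint removes mass at most $\tau$. Thus $\pi(K_\omega)\ge1/2$ and $\nu_\omega\le2\pi$. The body $K_\omega$ is symmetric and convex, and $\operatorname{Cov}(\nu_\omega)\preceq(2r^2/b)I=I$. So $\nu_\omega\in\mathcal K_b^\alpha$.

If $\omega_j=0$, then $E_j\subset K_\omega$, which gives (a). Every $x\in E_j$ satisfies
$$|\langle u_j,x\rangle|\ge\frac r2\Big(1+\frac1b\Big)\Big(1-\frac1{4b}\Big)\ge\frac r2+\Delta,$$
which gives (b). In (c) the two bodies are nested, say $K_{\omega'}\subset K_\omega$. The total variation distance is then $\pi(K_\omega\setminus K_{\omega'})/\pi(K_\omega)\le2\tau$. $\square$

### D.2 Products

Let $b\le d$ and $q=\lfloor d/b\rfloor\ge d/(2b)$. For $\omega=(\omega^1,\dots,\omega^q)\in\{0,1\}^{qJ}$, define $\mu_\omega$ as follows. The first $q$ blocks of $b$ coordinates are independent, with laws $\nu_{\omega^1},\dots,\nu_{\omega^q}$. Each remaining coordinate is independent of the rest, with density proportional to $e^{-\alpha t^2/2}$ on $[-1,1]$. Then $\mu_\omega\in\mathcal K_d^\alpha$.

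Write $d_H$ for Hamming distance. We claim that
$$W_1(\mu_\omega,\mu_{\omega'})\ge\beta\,d_H(\omega,\omega'),\qquad\beta=\frac{\Delta\tau}{72\sqrt q}. \tag{S.12}$$
After exchanging $\omega$ and $\omega'$ if necessary, at least half of the differing positions $(l,j)$ have $\omega^l_j=0$ and $(\omega')^l_j=1$. Call these positions active. For $X\sim\mu_\omega$, let $Y$ count the active positions $(l,j)$ for which block $l$ of $X$ lies in $E_j$.

The sets $E_j$ are disjoint, so each block contributes at most once and $Y\le q$. By (a), $\mathbb EY\ge\tau\,d_H(\omega,\omega')/72$. By (b),
$$\operatorname{dist}(X,\operatorname{supp}\mu_{\omega'})\ge\Delta\sqrt Y\ge\Delta Y/\sqrt q .$$
Every coupling moves $X$ at least this far. Taking expectations proves (S.12).

### D.3 Proof of Proposition 4

Take $b=\lceil8\log(8n)\rceil\ge17$, so that $\tau\le1/(4n)$. We apply Assouad's argument.

Given an estimator $\hat\mu$, let $\hat\omega$ minimize $W_1(\hat\mu,\mu_{\omega'})$ over $\omega'$. The triangle inequality and (S.12) give
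$$W_1(\hat\mu,\mu_\omega)\ge\tfrac12\beta\,d_H(\hat\omega,\omega).$$
By (c), changing one bit of $\omega$ changes the law of the whole sample by at most $2n\tau\le1/2$ in total variation. Under the uniform prior on $\omega$, each bit of $\hat\omega$ is therefore wrong with probability at least $1/4$. Hence the average risk is at least
$$\frac{\beta qJ}8\ \ge\ \frac{\Delta\sqrt q}{8\cdot72\cdot32}\ \ge\ \frac{\sqrt d}{147456\,b}\ \ge\ 2^{-18}\,\frac{\sqrt d}b .$$
Here we used $J\tau\ge1/32$ and $\Delta\sqrt q\ge\sqrt d/(8b)$. $\square$

### D.4 Proof of Proposition 5

Take $b=d=\kappa m$ with $\kappa\ge17$. Then $q=1$ and $J\ge e^{d/8}/64$.

By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of $\{0,1\}^J$. A greedy choice therefore gives at least $e^{J/8}$ strings at pairwise distance at least $J/4$. By (S.12), the corresponding laws are pairwise at $W_2$ distance at least $s=c_1/\sqrt d$, for a universal $c_1\le1$.

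Suppose that each of these laws is within $s/4$ of $P_\#\gamma$ for some $P\in\mathcal P_m$. These polynomials have norm at most $2\sqrt d$ and are pairwise at distance at least $s/2$. The volume bound, with $\binom{d+m}{m}\le\{e(\kappa+1)\}^m$, gives
$$\frac{e^{d/8}}{512}\le\frac J8\le D_m\log\Big(1+\frac{8d}{c_1}\Big)\le d\,\{e(\kappa+1)\}^{d/\kappa}\log\Big(1+\frac{8d}{c_1}\Big).$$
For a sufficiently large universal $\kappa$, this fails for every $d\ge\kappa$. So one of the laws is at distance more than $s/4=c_1\sqrt d/(4\kappa m)$ from every $P_\#\gamma$. $\square$

## E Proof of Theorem 2

Since $W_1\le W_p\le W_2$ and $\mathcal K_d^\alpha\subset\mathcal F_d$, Proposition 3 supplies all the upper bounds and Proposition 4 all the lower bounds.

**Upper bounds.** The function $\psi(t)=t\log\{e(1+d/t)\}$ is increasing on $(0,\infty)$ and satisfies $\psi(t)\ge t$. We have $\log\binom{d+m}{m}\le\psi(m)$ and $\log d\le\psi(1)\le\psi(m)$. Hence there is a universal $C_1$ such that the hypothesis of Proposition 3 holds whenever
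$$\log n\ge C_1\psi(m). \tag{S.13}$$

For (i), put $L=\log(ed/\log n)\ge1$ and $x=c_2\log n/L$, where $c_2\le1$. If $x<1$, the estimator that outputs the point mass at zero has risk at most $\sqrt d\le\sqrt d/x$. Otherwise take $m=\lfloor x\rfloor\ge x/2$. Then
$$\psi(m)\le x\log\frac{2edL}{c_2\log n}\le x\{2L+\log(2/c_2)\}\le c_2\{2+\log(2/c_2)\}\log n .$$
This gives (S.13) for a small universal $c_2$. In both cases the risk is at most $20\sqrt d/x$, as claimed.

For (ii), take $m=\lceil10/\varepsilon\rceil$. Since $\varepsilon d\ge1$, we have $\psi(m)\le C\varepsilon^{-1}\log(e\varepsilon d)$. The bound follows from (S.13).

**Lower bounds.** In (i), the range of $n$ ensures that $b=\lceil8\log(8n)\rceil\le d$. Also $b\le34\log n$ for $n\ge2$, so Proposition 4 gives the claim.

For (ii), let $1/d\le\varepsilon\le c$ and $n\le e^{c/\varepsilon}$. Then $b\le8c/\varepsilon+18\le26c/\varepsilon$. If $26c<2^{-18}$, then $b\le d$, and Proposition 4 shows that the risk exceeds $\varepsilon\sqrt d$. $\square$
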